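# The Price of the Separation Principle in a Linear Bandit driven by a Linear Gaussian Dynamical System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gornet, Mo, and Sinopoli showed that the Separation Principle fails in a linear bandit whose parameter is the state of a known Linear Gaussian Dynamical System (LGDS). This paper determines how much the failure costs. The optimal expected reward is at most $D(\mathcal A)$ times the value of a deterministic sensor scheduling problem, where $D(\mathcal A)$ is the martingale decoupling constant of the action set. This constant is exact for every finite set containing two linearly independent actions. It equals $1.6379\ldots$ for two actions and for hypercubes of every dimension.

The result is then applied to grids of $m$ hyperparameters with $q$ levels each, at bounded signal-to-noise ratio. In the worst case, the best exploration bonus loses a factor $\Theta(\sqrt{\log q})$ against the optimal policy. A polynomial-time policy loses a factor $O(q)$, which is optimal up to $\log q$ under the Unique Games Conjecture. Although there are $q^m$ actions, neither factor depends on $m$, the state dimension, or the horizon.

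**Index Terms.** Restless bandits, Kalman filters, Separation Principle, decoupling inequalities, approximation algorithms.

## I. Introduction

In a bandit problem, an action both earns a reward and determines what is measured. Gornet, Mo, and Sinopoli [1] study this conflict when the reward is the output of a known LGDS. Their motivation is hyperparameter optimization, where there are far more actions than rounds.

They show that estimation and action selection cannot be optimized separately, and that the dynamic program is nonconvex after one step. They therefore turn to policies that maximize the Kalman prediction plus a perturbation depending on the error covariance. Their two instances are Kalman-UCB and IDEA.

Three questions remain. How badly does separation fail? Can a perturbation recover most of the optimal reward? Can a good perturbation be computed when the actions are too numerous to list? The results below answer them.

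- The worst-case ratio between the optimal reward and the value of the separated problem is exactly a decoupling constant from Banach space theory (Theorems 1 and 2). It depends on the shape of the action set and need not grow with its size (Theorem 3).
- At bounded signal-to-noise ratio, a perturbation fixed before play is optimal up to a factor $O(D(\mathcal A))$ (Theorem 4). This order is tight on grids, and the signal-to-noise condition cannot be dropped (Theorem 5).
- On grids, a semidefinite program yields a policy within a factor $O(q)$ of optimal (Theorem 6). A hardness result nearly matches it (Theorem 7).

Section II states the problem. Section III finds the price of separation, and Section IV applies it to perturbation policies. Section V gives the algorithm. Section VI returns to Kalman-UCB and IDEA, and Section VII concludes.

### A. Works Related to the Proposed Analysis

The guarantees in [1], [2] compare a policy with an oracle that sees the state. They give no approximation ratio against the best implementable policy. Such ratios are known for some restless bandits with independent arms [3]. Here the arms are arbitrarily correlated and may be exponentially numerous.

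With quadratic costs and separately chosen sensors, an offline measurement schedule is optimal [4]. Separation fails when the control enters the observation [5]. Maynard-Zhang et al. [6] quantify the resulting gaps for scalar quadratic control.

Replacing an adaptive policy by a random path of its decision tree is standard in stochastic probing [7]. Decoupling inequalities have been applied there [8] and in online learning [9]. The inequality used here goes back to Garling [10]. Its growth in $\ell_\infty^k$ is known [11], [12], and its sharp scalar form is due to Davis [13]. The main new step is the converse, which realizes every violation of the inequality as a bandit with the same actions. It borrows the idea of oblivious transfer [14].

Section V builds on convex relaxations for sensor scheduling [15] and on Krivine's proof of Grothendieck's inequality [16], which Alon and Naor [17] turned into a rounding algorithm.

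**Notation:** The order $\preceq$ is the semidefinite order, $x_+=\max(x,0)$, and $e_i$ is a coordinate vector. Let $\omega_1,\omega_2,\dots$ be independent standard normal variables. A sequence $(v_s)$ is *predictable* if each $v_s$ is a bounded measurable function of $\omega_1,\dots,\omega_{s-1}$.

## II. Problem Formulation

For rounds $t=1,\dots,n$, the environment is

$$z_{t+1}=\Gamma z_t+\xi_t,\qquad y_t=Cz_t,\qquad X_t=\langle a_t,y_t\rangle+\eta_t. \tag{1}$$

The variables $z_1\sim\mathcal N(0,Z_1)$, $\xi_t\sim\mathcal N(0,Q)$, and $\eta_t\sim\mathcal N(0,\sigma^2)$ are independent, with $\sigma>0$. All parameters are known. The action set $\mathcal A\subset\mathbb R^p$ is compact and has at least two points. This is the model of [1] with actions $C^\top a$. The matrix $C$ lets the state dimension vary while $\mathcal A$ stays fixed. Stability, controllability, and unit norms are not assumed.

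A policy chooses $a_t$ from the past rewards and an independent random seed. Its value is $\mathbb E\sum_tX_t$, and $V^*$ is the optimal value. With $Z_t=\mathbb E z_tz_t^\top$, the signal-to-noise ratio is

$$\kappa=\max_{t\le n}\max_{a\in\mathcal A}\ a^\top CZ_tC^\top a/\sigma^2 .$$

**Remark 1.** A policy that ignores its observations has value zero. Earning $V^*/c$ therefore means obtaining a fraction $1/c$ of the largest possible reduction in regret relative to a random agent. All ratios in this paper concern reward. They are not multiplicative bounds on regret.

The Kalman predictor starts from $\hat z_1=0$, $P_1=Z_1$, and satisfies

$$\hat z_{t+1}=\Gamma\hat z_t+\ell_t\omega_t,\qquad P_{t+1}=\Gamma P_t\Gamma^\top+Q-\ell_t\ell_t^\top,\qquad \ell_t=\frac{\Gamma P_tC^\top a_t}{\sqrt{a_t^\top CP_tC^\top a_t+\sigma^2}}. \tag{2}$$

Under any policy, the normalized innovation $\omega_t$ is standard normal and independent of the past. Write $\hat y_t=C\hat z_t$ and $\Sigma_t(a)=C(Z_t-P_t)C^\top$. The latter is a deterministic function of $a_1,\dots,a_{t-1}$. Define

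$$h(x)=\max_{a\in\mathcal A}\langle a,x\rangle,\qquad w(\Sigma)=\mathbb E\,h(G),\quad G\sim\mathcal N(0,\Sigma).$$

Since $h$ is sublinear, $w$ is nonnegative, continuous, monotone, and subadditive. Also $w(c^2\Sigma)=|c|\,w(\Sigma)$.

The *separated problem* is

$$W=\max_{b\in\mathcal A^n}\ \sum_{t=1}^n w(\Sigma_t(b)). \tag{3}$$

It describes a weakened form of the Kalman Oracle of [1]. That oracle observes the rewards of all actions. This one observes only the reward of a prescheduled action $b_t$, while it plays greedily. Its estimation problem is thus solved offline.

A *perturbation policy* plays

$$a_t\in\arg\max_{a\in\mathcal A}\ \langle a,\hat y_t\rangle+u_t(a), \tag{4}$$

with a fixed rule for ties. The function $u_t$, with values in $[-\infty,\infty)$, may depend on the seed and the past actions, and hence on $P_t$. This class contains all the policies proposed in [1]. Let $V^{\rm pert}$ be the supremum of its values.

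The *hyperparameter grid* is

$$\mathcal G(m,q)=\{1\}\times\{0,e_1,\dots,e_{q-1}\}^m .$$

Coordinate $0$ of $y_t$ is the mean reward of the default configuration. Coordinate $ij$ is the effect of setting hyperparameter $i$ to level $j$. The effects add, and may be arbitrarily correlated across hyperparameters and time. Every product of $m$ sets with at most $q$ vectors each is a linear image of this grid.

**Remark 2.** Every centered Gaussian sequence $y_1,\dots,y_n$ has the form (1). Take $z_1=(y_1,\dots,y_n)$ and $Q=0$, let $\Gamma$ shift the blocks, and let $C$ read the first block. The examples below are specified in this way, so their state matrices are nilpotent. Taking $Q$ to be a small multiple of $I$ makes them controllable and changes the estimates arbitrarily little.

## III. Perspective 1: The Exact Price of Separation

Under a fixed schedule, $\hat y_t$ is Gaussian. Under an adaptive policy, it is the endpoint of a martingale whose steps the learner steers. The following constant measures the difference.

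Let $D(\mathcal A)$ be the smallest $D$ such that, for every $N$ and every predictable sequence in $\mathbb R^p$,

$$\mathbb E\,h\Big(\sum_{s\le N}\omega_sv_s\Big)\le D\ \mathbb E\,w\Big(\sum_{s\le N}v_sv_s^\top\Big). \tag{5}$$

The expectation on the right equals $\mathbb E\,h(\sum_s\omega_s'v_s)$ for an independent copy $\omega'$ of $\omega$. Thus (5) is the upper decoupling inequality of [10], [12] for the function $h$.

### A. An Upper Bound for Every Policy

**Theorem 1.** *For every system and horizon, $V^*\le D(\mathcal A)\,W$.*

*Proof.* Fix a policy and condition on its seed. Fix $t$ and put $v_s=C\Gamma^{t-1-s}\ell_s$ for $s<t$. This sequence is predictable, and (2) gives

$$\hat y_t=\sum_{s<t}\omega_sv_s,\qquad \Sigma_t(a)=\sum_{s<t}v_sv_s^\top. \tag{6}$$

Hence $\mathbb EX_t=\mathbb E\langle a_t,\hat y_t\rangle\le\mathbb E\,h(\hat y_t)\le D(\mathcal A)\,\mathbb E\,w(\Sigma_t(a))$. Sum over $t$, and use that $\sum_tw(\Sigma_t(a))\le W$ for every realized action sequence. ∎

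### B. The Converse

The martingales in (6) look special, since their steps come from a Riccati recursion and a finite menu of sensors. The next theorem shows that they are as bad as arbitrary ones.

**Theorem 2.** *Let $\mathcal A$ be finite and contain two linearly independent actions. Then*

$$\sup\ V^*/W=D(\mathcal A),$$

*where the supremum is over all horizons and all systems (1) with $W>0$.*

*Proof.* Fix $0<D'<D(\mathcal A)$. By approximation, there is a predictable sequence $v_1,\dots,v_N$ taking finitely many values, and a number $\beta$, such that

$$\mathbb E\,w\Big(\sum_s v_sv_s^\top\Big)<\beta,\qquad \mathbb E\,h\Big(\sum_s\omega_sv_s\Big)>D'\beta .$$

The plan is to hide a Gaussian variable at each node of a decision tree. An adaptive learner will be able to read any path as it goes. A schedule will read only one path, chosen in advance.

*Step 1: a tree with a budget.* Concatenate $J$ independent copies of the sequence, called blocks. A *node* of depth $s\le JN$ is a possible value $u$ of $(v_1,\dots,v_s)$, and $v_u$ denotes its last entry. Two nodes are *comparable* if one is a prefix of the other. A *chain* is a set of pairwise comparable nodes. The cost of a chain $\mathcal C$ is

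$$\sum_{j=1}^Jw\Big(\sum_{u\in\mathcal C\cap\text{block }j}v_uv_u^\top\Big).$$

Put $\tilde v_u=v_u$ if the chain of all prefixes of $u$, including $u$, costs at most $J\beta$. Otherwise put $\tilde v_u=0$. By monotonicity of $w$, every chain costs at most $J\beta$ when $\tilde v$ replaces $v$.

Let $u_1,\dots,u_{JN}$ be the random path. By the law of large numbers, $\tilde v=v$ along this whole path with probability tending to one as $J\to\infty$. The vectors are bounded and $h$ is Lipschitz. By Cauchy–Schwarz, the truncation therefore changes the expectation for each block by $o(1)$, uniformly. Fix $J$ so large that

$$\sum_{j=1}^J\mathbb E\,h\Big(\sum_{s\in\text{block }j}\omega_s\tilde v_{u_s}\Big)>D'J\beta. \tag{7}$$

*Step 2: the system.* Choose independent actions $a^0,a^1$ and vectors $f^0,f^1$ with $\langle a^i,f^j\rangle=\delta_{ij}$. Let

$$\mathcal R=\Big\{\frac{\langle a,f^1\rangle}{\langle a,f^0\rangle}:\ a\in\mathcal A,\ \langle a,f^0\rangle\langle a,f^1\rangle\ne0\Big\}.$$

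This set is finite and omits zero. Hence some $\lambda>0$ satisfies $\mathcal R\cap\lambda\mathcal R=\emptyset$.

Take independent standard normal variables: a *secret* $g_u$ for each node, and a *key* $k_{u,u',r}$ for each ordered incomparable pair and each $r\in\{0,1\}$. Let $L$ and $B$ be large parameters. The system runs through phases $s=1,\dots,JN$, each with two parts.

1. For each unordered pair $\{u,u'\}$ of incomparable nodes that first differ at depth $s$, fix an order of the pair. For each $r\in\{0,1\}$, there is a *key round* with
$$y=L\,(k_{u,u',r}f^0+\lambda^rk_{u',u,r}f^1).$$
2. For each node $u$ of depth $s$, there is a *message round* with
$$y=\Big(g_u+L\sum_{u',r}k_{u,u',r}\Big)f^0 .$$

After the last phase come $J$ *payoff rounds*. In the $j$th of them,

$$y=B\sum_{u\in\text{block }j}g_u\tilde v_u .$$

*Step 3: an adaptive learner follows the martingale.* The learner enters phase $s$ knowing a node $u_s$. In each key round of that phase, at most one member of the pair has $u_s$ as a prefix. If there is one, the learner reads its key by playing $a^0$ or $a^1$.

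By the message round of $u_s$, the learner has read every key of $u_s$. It plays $a^0$ and subtracts the keys, obtaining $g_{u_s}+\nu_{u_s}$. Here $\nu_u$ is a fixed linear combination of measurement noises, with coefficients independent of $L$.

Put $\rho_u=(1+\operatorname{Var}\nu_u)^{-1/2}$. The learner sets $\omega_s=\rho_{u_s}(g_{u_s}+\nu_{u_s})$ and computes $u_{s+1}$ from $\omega_1,\dots,\omega_s$. Distinct comparable nodes share no round, so these $\omega_s$ are independent standard normal variables. Given all of them, $g_{u_s}$ has mean $\rho_{u_s}\omega_s$, and every secret off the path has mean zero.

Playing greedily on these means earns, in the payoff rounds,

$$B\sum_j\mathbb E\,h\Big(\sum_{s\in\text{block }j}\rho_{u_s}\omega_s\tilde v_{u_s}\Big)=:B\alpha .$$

All $\rho_u$ tend to one as $\sigma\to0$. By (7), we can fix $\sigma$ so that $\alpha>D'J\beta$. The number $\alpha$ depends on neither $L$ nor $B$.

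*Step 4: a schedule learns only a chain.* Fix a schedule. Its observations before the payoff rounds have the form $Gg+LKk+\eta$ for fixed matrices $G,K$. The posterior precision of $g$ is $I+H_L$, where

$$H_L=G^\top(L^2KK^\top+\sigma^2I)^{-1}G\ \longrightarrow\ H=\sigma^{-2}G^\top\Pi G\qquad(L\to\infty).$$

Here $\Pi$ is the orthogonal projection onto $\ker K^\top$. The range of $H$ lies in the subspace $\mathcal V=G^\top\ker K^\top$.

Let $c=G^\top x\in\mathcal V$, so that $x$ is a combination of observations in which every key cancels. The message round of $u$ contributes $c_u(g_u+L\sum k_{u,u',r})$ to this combination. Each key appears in just one other round. Suppose the schedule plays $b$ in the key round $(u,u',r)$, and let $x_0$ be the coefficient of that round. Cancellation requires

$$c_u+x_0\langle b,f^0\rangle=0,\qquad c_{u'}+x_0\lambda^r\langle b,f^1\rangle=0 .$$

If $c_uc_{u'}\ne0$, then $c_{u'}/c_u\in\lambda^r\mathcal R$ for both values of $r$, which is impossible. Thus every vector of $\mathcal V$ is supported on a chain. A generic vector of a subspace has the union of all the supports as its support. Hence one chain $\mathcal C$ supports all of $\mathcal V$, and also the rows and columns of the symmetric matrix $H$.

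Before payoff round $j$, reveal all secrets outside block $j$. This gives at least the information in the earlier payoff rounds, so it can only increase the covariance of the prediction. The prediction of the secrets in block $j$ then has covariance $I-(I+H_L^{(j)})^{-1}$, where $H_L^{(j)}$ is the corresponding principal submatrix. The limit of this matrix is at most the coordinate projection onto $\mathcal C\cap\text{block }j$.

By Step 1, the payoff rounds contribute at most $B(J\beta+\varepsilon_L)$ to (3), where $\varepsilon_L\to0$. The error $\varepsilon_L$ is independent of $B$ and uniform over the finitely many schedules.

Fix $L$ with $\alpha>D'(J\beta+\varepsilon_L)$. The earlier rounds contribute amounts independent of $B$, both to (3) and to the learner's reward. Hence $V^*>D'W$ for large $B$. Theorem 1 gives the reverse bound on the supremum. ∎

### C. Evaluating the Constant

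Let $\nu_*=1.30693\ldots$ be the smallest positive zero of the confluent hypergeometric function $x\mapsto{}_1F_1(-\tfrac12;\tfrac12;x^2/2)$. Davis [13] proved that

$$\mathbb E|M_T|\le\nu_*\,\mathbb E\langle M\rangle_T^{1/2}$$

for continuous martingales started at zero. He also proved that $\nu_*$ is best possible, already for Brownian motion at bounded stopping times. Put $D_*=\nu_*\sqrt{\pi/2}=1.6379\ldots$.

**Theorem 3.**

*(a) Every action set has $D(\mathcal A)\ge D_*$. Equality holds if $h(x)=\langle c,x\rangle+\int|\langle u,x\rangle|\,\mu(du)$ for a vector $c$ and a finite measure $\mu$ on the unit sphere. This covers two-point sets, hypercubes, and spheres.*

*(b) If $\mathcal A$ is a product of any number of sets with at most $q$ points each, then $D(\mathcal A)\le8\sqrt{\pi\ln q}$.*

*Proof.* (a) For scalar predictable $v_s$, the sum $\sum\omega_sv_s$ is a Brownian integral with quadratic variation $\sum v_s^2$. Davis's inequality is therefore (5) for $h=|\cdot|$, with constant $D_*$. Predictable step processes are dense among square integrable Brownian integrands, so this constant is sharp.

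Linear terms contribute zero to both sides of (5). Integrating over $\mu$ gives the upper bound. For the lower bound, take all $v_s$ parallel to a vector $f$ with $h(f)+h(-f)>0$. On that line, $h(tf)=c_1t+c_2|t|$ with $c_2>0$.

(b) The function $h$ of a product is the sum of those of its factors, so it suffices to treat one factor. Translate it to contain $0$. Let

$$\Delta_s=\max_{a}\Big(\sum_{r\le s}\langle a,v_r\rangle^2\Big)^{1/2},\qquad M^{(j)}=\sum_s\mathbf 1\{2^{j-1}<\Delta_s\le2^j\}\,\omega_sv_s,\quad j\in\mathbb Z .$$

The sequence $\Delta_s$ is predictable and nondecreasing. Each $\langle a,M^{(j)}\rangle$ has total conditional variance at most $4^j$. Also $M^{(j)}=0$ unless $\Delta_N>2^{j-1}$.

Condition on the first $s$ with $\Delta_s>2^{j-1}$, which is determined before $\omega_s$ is drawn. The exponential martingale bound for a maximum of $q$ variables then gives

$$\mathbb E\,h(M^{(j)})\le2^j\sqrt{2\ln q}\ \mathbb P(\Delta_N>2^{j-1}).$$

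Summing over $j$ bounds the left side of (5) by $4\sqrt{2\ln q}\,\mathbb E\Delta_N$. Finally, $h(x)\ge\langle a,x\rangle_+$ for every $a$, so $w(\sum v_sv_s^\top)\ge\Delta_N/\sqrt{2\pi}$. ∎

Thus separation fails for every finite action set with two independent actions. It fails by exactly the same factor for $2^m$ binary configurations as for two arms.

## IV. Perspective 2: The Power of a Perturbation Value

In (3), measuring and earning do not compete. A bandit learner must divide its rounds between them.

A *probing policy* chooses a set $S$ of rounds and actions $(b_s)_{s\in S}$ before play. It plays $b_t$ for $t\in S$ and is greedy otherwise. This is a perturbation policy: take $u_t=0$, except that $u_t(a)=-\infty$ when $t\in S$ and $a\neq b_t$.

Let $\Sigma_t^S$ be the covariance of $\mathbb E[y_t\mid X_s:s\in S,\ s<t]$. Probes have mean reward zero. By conditional Jensen, a greedy round earns $\mathbb E\,h(\hat y_t)\ge w(\Sigma_t^S)$. The policy therefore has value at least

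$$\sum_{t\notin S}w(\Sigma_t^S). \tag{8}$$

**Theorem 4.** *For every action set, system, and horizon, some probing policy has value at least $W/(4\sqrt{1+\kappa/2})$. Consequently,*

$$\frac{W}{4\sqrt{1+\kappa/2}}\le V^{\rm pert}\le V^*\le D(\mathcal A)\,W .$$

*Proof.* Let $b$ attain (3), and put each round in $S$ independently with probability $1/2$. Fix $t\geq2$. Let $K$ be the covariance of $(\langle b_s,y_s\rangle+\eta_s)_{s<t}$, and let $H$ be the cross-covariance of $y_t$ with this vector. Obtain $\tilde K$ from $K$ by setting to zero all entries between $S$ and its complement. Then

$$\Sigma_t(b)=HK^{-1}H^\top,\qquad\Sigma_t^S+\Sigma_t^{S^c}=H\tilde K^{-1}H^\top .$$

We have $\operatorname{diag}K\preceq(1+\kappa)\sigma^2I\preceq(1+\kappa)K$. With $\lambda=1+\kappa/2$, it follows that

$$\mathbb E\tilde K=\tfrac12(K+\operatorname{diag}K)\preceq\lambda K .$$

Put $T=HK^{-1/2}$, $N=K^{-1/2}\tilde KK^{-1/2}$, and $R=\mathbb EN^{-1/2}$. For a unit vector $x$, two applications of Jensen's inequality give

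$$x^\top Rx\ge\mathbb E\,(x^\top Nx)^{-1/2}\ge\lambda^{-1/2}.$$

Thus $R^2\succeq I/\lambda$. Let $g$ be an independent standard normal vector. Since $S$ and $S^c$ have the same law, subadditivity of $w$ and convexity of $h$ give

$$2\,\mathbb E\,w(\Sigma_t^S)\ge\mathbb E\,h(TN^{-1/2}g)\ge\mathbb E\,h(TRg)=w(TR^2T^\top)\ge\lambda^{-1/2}w(\Sigma_t(b)).$$

The event $t\notin S$ has probability $1/2$ and is independent of $\Sigma_t^S$. So (8) has mean at least $W/(4\sqrt\lambda)$, and some $S$ does at least this well. ∎

On a sphere or a hypercube, the loss is at most $6.6\sqrt{1+\kappa/2}$, in every dimension. The next theorem shows that both the geometry and the signal-to-noise ratio must enter.

**Theorem 5.**

*(a) On every grid $\mathcal G(m,q)$,*

$$\tfrac14\sqrt{\lfloor\log_2q\rfloor}\ \le\ \sup_{\kappa\le1}\frac{V^*}{V^{\rm pert}}\ \le\ 70\sqrt{\ln q}.$$

*The same two bounds hold for $D(\mathcal G(m,q))$.*

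*(b) With $\mathcal A=\{e_1,e_2\}$ and no restriction on $\kappa$, the ratio $V^*/V^{\rm pert}$ is unbounded.*

*Proof.* (a) The upper bounds follow from Theorems 3 and 4. The lower bound adapts the standard binary tree example for decoupling in $\ell_\infty$ [11].

Let only the first hyperparameter matter, which gives a bandit with $q$ arms. Put $N=\lfloor\log_2q\rfloor$ and label the arms by all strings $x\in\{\pm1\}^N$, with repetitions if needed. Take $\sigma=1$ and an independent standard normal $g_u$ for every string $u$ of length below $N$. The mean reward of arm $x$ is $g_{x_1\cdots x_{s-1}}$ in round $s\le N$. In round $N+1$ it is

$$N^{-1/2}\sum_{s\le N}x_s\,g_{x_1\cdots x_{s-1}}.$$

Then $\kappa=1$. A learner that extends its string by $x_s=\operatorname{sign}X_s$ earns $\sqrt{N/\pi}$.

In the first $N$ rounds $\hat y_t=0$. A perturbation policy therefore follows a schedule determined by its seed, which observes a set $U$ of $N$ nodes. Its final prediction for arm $x$ is

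$$(2N)^{-1/2}\sum_{u\in U}\omega_u\chi_u(x),$$

where the $\omega_u$ are independent standard normal variables. Here $\chi_u(x)=x_{|u|+1}$ if $u$ is a prefix of $x$, and $\chi_u(x)=0$ otherwise.

Identify strings with their lexicographic ranks. For suitable thresholds,

$$\chi_u(x)=-\mathbf 1\{x\ge l_u\}+2\cdot\mathbf 1\{x\ge m_u\}-\mathbf 1\{x\ge r_u\}.$$

Each of the three resulting sums is a partial sum of the $\omega_u$ in a fixed order. The expected maximum of such partial sums, or of their negatives, is at most $\sqrt{2N/\pi}$ by the reflection principle. Hence $V^{\rm pert}$ and $W$ are both at most $4/\sqrt\pi$. The bound on $D$ follows from Theorem 1.

(b) Fix $J\ge2$ and put $L=2J$. Take independent standard normal $g_j\in\mathbb R$ and $k_j,k_j'\in\mathbb R^2$. Write $(c_j,c_j')=k_j+k_j'$. Stage $j\le J$ has four rounds, in which $y$ equals, in order,

$$\Big(g_j+L^j\sum_{i<j}c_i\Big)(1,1),\qquad k_j,\qquad k_j'+\epsilon g_j(1,-1),\qquad(c_j-c_j')(1,1).$$

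Only third rounds can have nonzero expected reward.

A learner that uses the same arm in the second and third rounds recovers $c_j$ with $L^2$ error $O(\sigma+\epsilon)$. It can thus decode each $g_j$ in the first round and use the favored arm twice. For all small $\sigma$ and $\epsilon$, this earns at least $\epsilon J/2$. Fix such a $\sigma$.

Now consider a perturbation policy. Its prediction in the second round is zero, so its action there is independent of $g_j$. Say that it *switches* if it uses the other arm in the third round. Its reward in stage $j$ is then at most

$$2\epsilon\,\mathbb E\big[|\hat g_j|\,\mathbf 1\{\text{switch in stage }j\}\big],$$

where $\hat g_j$ is the posterior mean of $g_j$ after the first round. By Cauchy–Schwarz, first switches contribute at most $2\epsilon\sqrt J$ in total.

Suppose a switch occurred in a stage $i<j$, and first take $\epsilon=0$. Add one to the unplayed coordinates of $k_i$ and $k_i'$, and subtract $L^l$ from $g_l$ for $i<l<j$. This shift changes no observation before stage $j$, and it raises $\sum_{l<j}c_l$ by one. Its squared length is at most $JL^{2j-2}$. Hence that sum has posterior variance at least $1/(JL^{2j-2})$.

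The first observation of stage $j$ therefore has conditional variance at least $L^2/J$. Its covariance with $g_j$ is one, so $\hat g_j$ has conditional second moment at most $J/L^2$. Posterior covariances depend only on the actions, and continuously on $\epsilon$. For small $\epsilon>0$, the bound $4J/L^2=1/J$ thus holds for all of the finitely many action sequences.

Stages after the first switch contribute at most $2\epsilon\sqrt J$ as well. So $V^*/V^{\rm pert}\ge\sqrt J/8$. ∎

## V. Computing the Perturbation Value

Theorem 4 requires a solution of (3), which ranges over $q^{mn}$ schedules on a grid. This section replaces it by a convex program. Throughout, $\mathcal A=\mathcal G(m,q)$ and $r=q-1$, so that

$$h(x)=x_0+\sum_i\max(0,x_{i1},\dots,x_{ir}).$$

### A. A Convex Relaxation

Let $\mathcal M$ be the set of matrices $M\succeq0$ with $M_{00}\le1$ and $\sum_jM_{ij,ij}\le1$ for each $i$. It contains $\mathbb E\,aa^\top$ for every random action $a$.

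Write $y_t=F_t\theta$, where the standard normal vector $\theta$ generates the initial state and the process noise. For $M_1,\dots,M_n\in\mathcal M$, define

$$\bar\Sigma_t(M)=F_t\Big[I-\Big(I+\sigma^{-2}\sum_{s<t}F_s^\top M_sF_s\Big)^{-1}\Big]F_t^\top,\qquad\Phi(M)=\sum_{t,i}\Big(\sum_j\bar\Sigma_t(M)_{ij,ij}\Big)^{1/2}.$$

The matrix $\bar\Sigma_t(M)$ is the covariance of the prediction of $y_t$ from the vector observations

$$O_s=M_s^{1/2}y_s+\sigma\zeta_s,\qquad s<t, \tag{9}$$

where the $\zeta_s$ are independent standard normal vectors. It equals $\Sigma_t(a)$ when $M_s=a_sa_s^\top$.

Matrix inversion is convex, so $\bar\Sigma_t$ and $\Phi$ are concave. Schur complements turn the maximization of $\Phi$ into a semidefinite program of polynomial size. Every feasible matrix is at most $(m+1)I$. By concavity, the feasible point $M_s=I/r$ is therefore within a factor $\sqrt{r(m+1)}$ of optimal. So any fixed relative accuracy can be reached in polynomial time.

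**Lemma 1.** $V^*\le\max\Phi$.

*Proof.* For a given policy put $M_s=\mathbb E\,a_sa_s^\top$. By (6) and concavity, $\mathbb E\hat y_t\hat y_t^\top=\mathbb E\Sigma_t(a)\preceq\bar\Sigma_t(M)$. Since $\mathbb E\hat y_{t,0}=0$, we have $\mathbb E\,h(\hat y_t)\le\sum_i(\sum_j\mathbb E\hat y_{t,ij}^2)^{1/2}$. Sum over $t$. ∎

### B. Rounding to a Policy (Algorithm 1)

Matching the second moment $M_s$ is not sufficient. The reward involves a square root, so information that arrives in rare large amounts is worth little. The rounding below lets every linear statistic of (9) be imitated with bounded weights.

Put $c=\ln(1+\sqrt2)$ and $\Lambda=1+\pi\sqrt r/c$. Given $M\in\mathcal M$, let $x_0$ and $x_{ij}$ be the rows of $M^{1/2}$. Write $x_{ij}=\|x_{ij}\|u_{ij}$ with $\|u_{ij}\|=1$. The random action $\mathrm{Round}(M)$ is drawn as follows.

1. With probability $1/\Lambda$, return the default configuration.
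2. Otherwise, draw a centered Gaussian vector $\gamma$ with $\mathbb E\gamma_{ij}\gamma_{i'j'}=\sinh(c\langle u_{ij},u_{i'j'}\rangle)$. Set hyperparameter $i$ to level $j$ with probability $\|x_{ij}\|\mathbf 1\{\gamma_{ij}>0\}/\sqrt r$, and to its default with the remaining probability.

For each $i$, these probabilities sum to at most one by Cauchy–Schwarz.

**Lemma 2.** *For every vector $v$, the action $b=\mathrm{Round}(M)$ can be coupled with a scalar $\phi$ such that $|\phi|\le\Lambda\|v\|$ and $\mathbb E[\phi b]=M^{1/2}v$.*

*Proof.* Assume $\|v\|=1$. Following Krivine [16], put

$$T_\pm(u)=\bigoplus_{l\ge0}(\pm1)^l\sqrt{\frac{c^{2l+1}}{(2l+1)!}}\ u^{\otimes(2l+1)} .$$

These maps preserve unit vectors because $\sinh c=1$. Moreover,

$$\langle T_+(u),T_+(u')\rangle=\sinh(c\langle u,u'\rangle),\qquad\langle T_+(u),T_-(v)\rangle=\sin(c\langle u,v\rangle).$$

Hence $\gamma$ exists, and there is a jointly Gaussian standard normal $\gamma'$ with $\mathbb E\gamma'\gamma_{ij}=\sin(c\langle u_{ij},v\rangle)$. The arcsine formula for Gaussian signs gives

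$$\mathbb E[\operatorname{sign}(\gamma')\mathbf 1\{\gamma_{ij}>0\}]=c\langle u_{ij},v\rangle/\pi .$$

Set $\phi=\Lambda\langle x_0,v\rangle$ in case 1 and $\phi=\Lambda\operatorname{sign}\gamma'$ in case 2. Then $\mathbb E\phi b_0=\langle x_0,v\rangle$, and

$$\mathbb E\phi b_{ij}=\frac{(\Lambda-1)c}{\pi\sqrt r}\langle x_{ij},v\rangle=\langle x_{ij},v\rangle .\qquad∎$$

**Algorithm 1: Kalman filter with Scheduled Probes**

```
Input: Γ, C, Q, Z_1, σ, n
Compute M_1, ..., M_n with Φ(M) ≥ 0.999 max Φ
for t = 1, ..., n
    /* Action Selection */
    Toss a fair coin
    Heads: a_t = Round(M_t)
    Tails: a_t = argmax <a, ŷ_t>, one hyperparameter at a time
    /* Observation */
    Receive X_t
    /* Update */
    Apply the Kalman predictor (2)
```

**Theorem 6.** *Algorithm 1 runs in time polynomial in $n$ and the size of the system. For every system on $\mathcal G(m,q)$, its value is at least*

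$$\frac{V^*}{120\,(q-1)\sqrt{1+\kappa}}.$$

*Proof.* The running time follows from Subsection A and the description of the rounding. Let $\delta_s\in\{0,1\}$ indicate heads, and let $b_s=\mathrm{Round}(M_s)$. These can all be drawn in advance, so (8) applies.

Fix $t,i,j$. Put $Y=y_{t,ij}$ and $\tau^2=\bar\Sigma_t(M)_{ij,ij}$, and suppose $\tau>0$. Let $R=((\Sigma_t^S)_{ij,ij})^{1/2}$, which is a function of the random probes. With $\Theta=2\Lambda\sqrt{1+\kappa}$, the main claim is

$$\mathbb ER\ge\frac{3-\sqrt5}{2}\cdot\frac{\tau}{\Theta}. \tag{10}$$

Regard the Gaussian variables of the environment as vectors in a Hilbert space, with covariance as the inner product. For the rest of the proof of (10), $\mathbb E$ averages only over variables independent of the environment.

Write the prediction of $Y$ from (9) as $\sum_{s<t}\langle v_s,O_s\rangle$. Its signal part $\bar U=\sum_s\langle M_s^{1/2}v_s,y_s\rangle$ satisfies

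$$\operatorname{Cov}(\bar U,Y)=\tau^2,\qquad\|\bar U\|^2+\sigma^2\sum_s\|v_s\|^2=\tau^2 .$$

Apply Lemma 2 to each $v_s$, independently over $s$, and define

$$U_s=2\delta_s\phi_s(\langle b_s,y_s\rangle+\eta_s),\qquad U=\sum_sU_s .$$

The $U_s$ are independent random vectors with $\|U_s\|\le\Theta\sigma\|v_s\|$. Their signal parts have total mean $\bar U$. Their noise parts are orthogonal to each other and to all signals. Therefore

$$\sum_s\|U_s\|^2\le\Theta^2\tau^2\ \text{ surely},\qquad\mathbb E\|U\|^2\le\|\bar U\|^2+\sum_s\mathbb E\|U_s\|^2\le\Theta^2\tau^2. \tag{11}$$

Let $\psi_s=\operatorname{Cov}(U_s,Y)$ and $\psi=\sum_s\psi_s$. The $\psi_s$ are independent, and $\mathbb E\psi=\tau^2$. The number $R$ is the length of the projection of $Y$ onto the span of the probe rewards. That span contains every $U_s$. Hence, for all signs $\epsilon_s$,

$$\Big|\sum_s\epsilon_s\psi_s\Big|\le R\,\Big\|\sum_s\epsilon_sU_s\Big\|. \tag{12}$$

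Take independent uniform signs. Symmetrization, (12), and the first part of (11) give

$$\mathbb E(\tau^2-\psi)_+=\tfrac12\mathbb E|\psi-\mathbb E\psi|\le\mathbb E\Big|\sum_s\epsilon_s\psi_s\Big|\le\Theta\tau\,\mathbb ER .$$

Now take all signs positive. Then (12), Cauchy–Schwarz, and the second part of (11) give

$$\mathbb E\sqrt{\psi_+}\le\mathbb E\sqrt{R\|U\|}\le\sqrt{\Theta\tau\,\mathbb ER}.$$

Pointwise, $\tau\le\sqrt{\psi_+}+(\tau^2-\psi)_+/\tau$. Taking expectations shows that $x=\Theta\,\mathbb ER/\tau$ satisfies $1\le\sqrt x+x$. This proves (10).

For each $(t,i)$, choose the level $j$ with the largest $\tau$. The chosen values sum to at least $\Phi(M)/\sqrt r$. Hyperparameter $i$ contributes at least $R/\sqrt{2\pi}$ to $w(\Sigma_t^S)$. Round $t$ is greedy with probability $1/2$, independently of the earlier probes. By (8), (10), and Lemma 1, the value is at least

$$\frac{3-\sqrt5}{2}\cdot\frac{0.999\,V^*}{4\sqrt{2\pi}\,\Lambda\sqrt r\sqrt{1+\kappa}} .$$

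Since $\Lambda\sqrt r\le(1+\pi/c)r<4.565\,r$, the stated bound follows. ∎

### C. Limits of Efficient Methods

In Max 2-CSP, each variable takes one of $r$ values and each constraint involves two variables. The goal is to maximize the satisfied weight. For large $r$ and a universal $c_0>0$, approximation within a factor $c_0\sqrt r/\log r$ is NP-hard [18]. Under the Unique Games Conjecture, so is approximation within $c_0r/\log r$ [19], [20].

**Theorem 7.** *There is $c_1>0$ such that the following holds for all large $q$, on grids $\mathcal G(m,q)$ with $n=2$ and $\kappa\le1$. Approximating $V^*$ within a factor $c_1\sqrt q/\log q$ is NP-hard. Under the Unique Games Conjecture, so is approximating it within $c_1q/\log q$. In each case, no polynomial-time policy achieves that factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Identify the variables with hyperparameters and their values with the nondefault levels. The default level satisfies no constraint. The satisfied weight is $a^\top Ba$ for a symmetric, entrywise nonnegative matrix $B$. Its diagonal blocks vanish, as do its row and column $0$.

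Let $y_1\sim\mathcal N(0,I)$, $y_2=\epsilon By_1$, and $\sigma^2=m+1$. Choose $\epsilon$ small enough that $\kappa\le1$. After a first action $a$, the prediction is $\hat y_2=\epsilon Ba\,\omega_1/\sqrt{\|a\|^2+\sigma^2}$. Since $h(-Ba)=0$, the best value after this action is

$$\frac{\epsilon\,\max_{a'}a'^\top Ba}{\sqrt{2\pi(\|a\|^2+\sigma^2)}} .$$

The denominator varies by at most a factor $\sqrt2$.

Given $a$ and $a'$, copy each variable from one of them, independently and uniformly. The expected satisfied weight is $\tfrac14(a+a')^\top B(a+a')\ge\tfrac12a'^\top Ba$. Thus $V^*$ determines the optimum of the constraint problem within a factor $2\sqrt2$. In the same way, the first action of a policy and its best response give a random assignment that loses at most a further factor $2\sqrt2$ in expectation. ∎

## VI. Discussion on Kalman-UCB and IDEA

Theorem 4 supports the choice of the class (4) in [1]. The two perturbations proposed there, however, have no guarantee of this kind.

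Take two arms, $\sigma=1$, independent standard normal $g,g'$, and

$$y_1=(g/2,\ g'),\qquad y_2=\tfrac12(g'+g,\ g'-g).$$

Here $\kappa=1$. In the first round, Kalman-UCB gives the arms perturbations $1/2$ and $1$. IDEA gives them $\sqrt{1/10}$ and $1/2$. Both select the second arm, learn only about $g'$, and have value zero. Probing the first arm gives positive value. Independent repetitions extend the example to every even horizon.

Both methods prefer $g'$ because it accounts for more variance, although it says nothing about which arm is better. The objective $w$ in (3) gives no credit to such information.

## VII. Conclusion

The failure of the Separation Principle in the LGDS bandit has an exact worst-case price, the decoupling constant of the action set. On hyperparameter grids at bounded signal-to-noise ratio, scheduling exploration in advance costs a factor $\Theta(\sqrt{\log q})$. Under the Unique Games Conjecture, requiring polynomial time costs a factor $q$, up to a logarithm. Neither cost grows with the number of hyperparameters.

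The lower bounds use nonstationary initial conditions, and Theorem 2 uses large state dimension and large $\kappa$. The exact constants for stationary systems, the best dependence on $\kappa$, and the logarithmic gap between Theorems 6 and 7 are not determined here.
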